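\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ht}{\mathbf{H}^t}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\bias}{\mathsf{b}}
\newcommand{\noise}{\mathsf{z}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{A Nonparametric Bernstein--von Mises Theorem for\\ Conditional Moment Restriction Models}
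\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that the quasi-Bayes posterior of a nonparametric conditional moment restriction model, under a rescaled Gaussian process prior, is asymptotically Gaussian in relative entropy as a measure on function space. The residual may be nonlinear and discontinuous, and the problem may be ill-posed. In nonlinear models the main requirement is a contraction rate faster than $n^{-1/4}$. If the prior undersmooths, the root-$n$ Bernstein--von Mises theorem holds for a linear functional if and only if it lies in the range of the adjoint derivative. Optimally weighted credible intervals then have at least nominal asymptotic coverage, uniformly over all continuous linear functionals. This includes point evaluations, for which we also give a correction with exact coverage. Two counterexamples show that the smoothness thresholds for nonlinearity and undersmoothing cannot be lowered.
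\end{abstract}

\section{Introduction}

Let $h_0$ be an unknown function of regressors $X\in\R^d$ that solves
\begin{equation}\label{cmr}
\E[\rho(Y,h_0(X))\mid W]=0,
\end{equation}
where $Y$ collects outcomes, $W$ collects instruments and the $\R^{d_\rho}$-valued residual $\rho$ is known. The leading cases are nonparametric instrumental variable regression (NPIV; \citealp{NP03}) and its quantile version (NPQIV; \citealp{HL07}). \citet{CP12} treat the general model. Given a first stage estimate $\widehat m(W,h)$ of $\E[\rho(Y,h(X))\mid W]$, a weight $\widehat\Sigma$ and a prior $\mu$, the quasi-Bayes posterior is
\begin{equation}\label{post}
d\pi_n(h)\propto\exp\Big(-\frac n2\,\E_n\big[\widehat m(W,h)'\widehat\Sigma(W)\widehat m(W,h)\big]\Big)\,d\mu(h).
\end{equation}
The construction goes back to \citet{CH03} for parametric models, and to \citet{LJ11} and \citet{Kato13} for sieve priors.

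\citet[Theorem 4]{K23} proved a Bernstein--von Mises (BvM) theorem for \eqref{post} when $\mu$ is a rescaled Gaussian process. It concerns one linear functional whose representer has the form $D^*D\tilde\Phi$. Here $D$ is the derivative of the moment map and $\tilde\Phi$ lies in the reproducing kernel Hilbert space (RKHS) of the prior. This source condition excludes all irregular functionals, such as $h_0(x)$, and many regular ones. The theorem also assumes a local curvature condition, which makes the nonlinear criterion comparable to its linearization. The later version of that paper \citep{K25} again treats root-$n$ functionals and leaves irregular ones open. Numbered references below are to the 2023 version.

We keep the same quasi-likelihood and the same family of priors, and prove the following.
\begin{enumerate}
\item[$(i)$] The whole quasi-posterior is asymptotically Gaussian in relative entropy, and hence in total variation (Theorem \ref{thm:kl}). No curvature condition is needed if the moment map has a Lipschitz derivative and the contraction rate is $o(n^{-1/4})$.
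\item[$(ii)$] With an undersmoothing prior, the root-$n$ BvM theorem holds exactly for the functionals in the range of $D^*$ (Theorem \ref{thm:reg}).
\item[$(iii)$] With optimal weights as well, credible intervals have at least nominal coverage uniformly over all continuous linear functionals (Theorem \ref{thm:cov}). We also obtain the limiting coverage, a correction that makes it exact, and uniform bands.
\end{enumerate}

To compare the smoothness requirements, take NPQIV with polynomial ill-posedness of degree $\zeta$ and $h_0$ of smoothness $p$. With the prior and the first stage dimension suitably chosen, they are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Functionals & Smoothness of $h_0$\\
\hline
\citet{K23}, quadratic remainder & source condition & $p>\max(\zeta+3d/2,\ 5d/2)$\\
This paper & source condition & $p>\max(\zeta+d/2,\ d)$\\
This paper & all & $p>\max(\zeta+d,\ 3d/2)$\\
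\hline
\end{tabular}
\end{center}
In terms of the regularity $\alpha$ of the prior, we need $\alpha>\max(\zeta,d/2)$, and $p>\alpha+d$ for the last row. Theorem \ref{thm:sharp} shows that neither $\alpha>\zeta$ nor $p>\alpha+d$ can be replaced by a lower threshold.

The earlier proof makes the errors in a quadratic expansion of the criterion vanish uniformly on the effective support of the posterior. Under our conditions those uniform bounds can diverge. We show instead that each error is nearly constant under the approximating Gaussian measure, in the sense of exponential moments. For the nonlinearity this follows from Gaussian concentration. The idea of bounding the gradient of a remainder rather than its size comes from work on Laplace approximation, notably \citet{Kats23}. The sampling error of the first stage is discontinuous in $h$, and we treat it by leaving out one observation at a time. This is the cavity method of spin glass theory \citep{Tal11}, and it is related to the stability analysis of Gibbs measures in \citet{ABTRW21}. No entropy integral enters the proofs.

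Several strands of the literature are close. Our comparison of bias, sampling variance and posterior spread follows \citet{KVZ11}, who study conjugate linear models. The use of rescaled priors to control regularity follows \citet{MNP21}. For a known nonlinear operator and Gaussian noise, \citet{BP24} obtain exact coverage on the range of the adjoint and conservative coverage off it, and \citet{Rom24} treats irregular functionals with truncated priors. Gaussian approximations that retain the prior precision appear in \citet{SP19}. In those papers the likelihood is smooth and no operator is estimated. For quasi-posteriors, total variation approximations are known with finite dimensional priors of growing dimension: see \citet{BC09} and, for linear NPIV, \citet{Kato13}. Frequentist sieve inference on irregular functionals of \eqref{cmr} is due to \citet{CP15}.

Section \ref{sec:review} lists the facts about Gaussian measures that we use. Section \ref{sec:frame} describes the model, Section \ref{sec:main} states the results, and Section \ref{sec:proofs} proves them.

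\subsection{Notation}

The regressors take values in a cube $\cX\subset\R^d$. We write $|\cdot|$ for the Euclidean norm. The symbols $\|\cdot\|$ and $\la\cdot,\cdot\ra$ refer to Lebesgue $L^2(\cX)$ for functions of $x$, and to $L^2(W)=L^2(\PP_W;\R^{d_\rho})$ for functions of $w$. For a matrix function $\Sigma$, put $\la f,g\ra_\Sigma=\E[f(W)'\Sigma(W)g(W)]$. We fix $t>d/2$ and let $\Ht(M)$ be the ball of radius $M$ in the Sobolev space $\Ht$ on $\cX$. This ball is uniformly bounded, and it is compact in $L^2(\cX)$. Sample means are written $\E_n$. The relation $\lesssim$ hides constants that do not depend on $n$, and ``w.p.a.1'' means with probability approaching one.

\section{Review}\label{sec:review}

Let $P$ be a Gaussian measure on a separable Hilbert space, and let $|\cdot|_P$ be the norm of its RKHS. The first four facts below can be found in \citet{Bog98} and \citet{Led01}. The last follows from the transport inequality of \citet{Tal96}.
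\begin{enumerate}
\item[(G1)] Suppose $f$ is Borel and $|f(h+u)-f(h)|\le\ell|u|_P$ for all $h$ and all $u$ in the RKHS. Then $\int e^{s(f-\int fdP)}dP\le e^{s^2\ell^2/2}$ for all $s\in\R$. Hence $P(f>\int fdP+x)\le e^{-x^2/2\ell^2}$ for $x>0$.
\item[(G2)] If $P$ is centered and $C$ is a symmetric Borel set, then $P(u+C)\ge e^{-|u|_P^2/2}P(C)$.
\item[(G3)] We have $|x|_P=\sup\{L(x):L\text{ continuous and linear},\ \Var_PL\le1\}$. The supremum is finite exactly on the RKHS.
\item[(G4)] (Anderson) If $P,P'$ are centered Gaussian measures with $\Var_{P'}L\le\Var_PL$ for all continuous linear $L$, then $P'(C)\ge P(C)$ for every closed symmetric convex set $C$.
\item[(G5)] If a law on $\R$ has relative entropy $k$ with respect to $N(0,1)$, then its mean is within $\sqrt{2k}$ of $0$ and its standard deviation is within $\sqrt{2k}$ of $1$.
\end{enumerate}

\section{Framework and Assumptions}\label{sec:frame}

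\subsection{Model}

The data are $n$ independent copies of $(Y,X,W)$. Write $\rho_h=\rho(Y,h(X))$, $\rho_0=\rho_{h_0}$ and $m(h)=\E[\rho_h\mid W]$.

\begin{example}[NPIV]\label{ex1}
Let $\rho_h=Y-h(X)$, and suppose that the conditional density of $X$ given $W$ is bounded.
\end{example}

\begin{example}[NPQIV]\label{ex2}
Let $\rho_h=\mathbf 1\{Y\le h(X)\}-\gamma_0$ with $\gamma_0\in(0,1)$. Suppose that the conditional density $f(y,x\mid w)$ of $(Y,X)$ is bounded, and is Lipschitz in $y$ uniformly in $(x,w)$.
\end{example}

\subsection{Assumptions}

\begin{assumption}\label{a:res}
$(i)$ $\E[|\rho_0|^2\mid W]$ is bounded, and $\E|\rho_0|^q<\infty$ for some $q>2$. $(ii)$ There is $\varkappa\in(0,1]$ and, for each $M$, a constant $C_M$ such that almost surely
\[
|\rho_h-\rho_0|\le C_M,\qquad \E\big[(1+|\rho_0|)\,|\rho_h-\rho_0|\,\big|\,W\big]\le C_M\|h-h_0\|^{\varkappa}\qquad\forall\,h\in\Ht(M).
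\]
\end{assumption}

\begin{assumption}\label{a:id}
The function $h_0$ is the only zero of $m$ in $\Ht$. On each ball $\Ht(M)$, the map $m$ is continuous from $L^2(\cX)$ to $L^2(W)$.
\end{assumption}

\begin{assumption}\label{a:lin}
There is a bounded injective operator $D:L^2(\cX)\to L^2(W)$ for which $R(h)=m(h)-D(h-h_0)$ satisfies one of the following bounds:
\begin{align*}
\text{(Q)}\qquad&\|R(h)-R(h')\|\le C_M\big(\|h-h_0\|+\|h'-h_0\|\big)\|h-h'\|,\\
\text{(T)}\qquad&\|R(h)\|\le C_M\|h-h_0\|\,\|D(h-h_0)\|.
\end{align*}
The bound is required for each $M$, for all $h,h'\in\Ht(M)$ in some $L^2$ neighborhood of $h_0$.
\end{assumption}

Assumption \ref{a:res} follows from Assumptions 1--3 of \citet{K23}. Case (Q) holds when $m$ has a Lipschitz derivative. Case (T) is the tangential cone condition, and it includes all linear models.

Both examples satisfy Assumption \ref{a:res}$(ii)$ with $\varkappa=1$. In Example \ref{ex1} this follows from part $(i)$ and the Cauchy--Schwarz inequality, and $R=0$. In Example \ref{ex2}, $\E[|\rho_h-\rho_0|\mid W]\lesssim\int|h-h_0|$. There we take $Du(w)=\int f(h_0(x),x\mid w)u(x)\,dx$, so that
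\[
R(h)(w)-R(h')(w)=\int_\cX\int_{h'(x)}^{h(x)}\big\{f(y,x\mid w)-f(h_0(x),x\mid w)\big\}\,dy\,dx .
\]
The Lipschitz property and the Cauchy--Schwarz inequality give (Q).

\section{Main Results}\label{sec:main}

\subsection{Setup}

Let $\widehat m(\cdot,h)$ be the least squares fit of $\rho_h$ on $b(W)=(b_1(W),\dots,b_K(W))'$, where $K=K_n\to\infty$. Only the span of $b$ matters, so we normalize $\E[bb']=I$. Let $\Pi=\Pi_K$ be the coordinatewise $L^2(W)$ projection onto this span. Define
\[
S(h)=\sqrt n\,\E_n[b\otimes\rho_h],\qquad \widehat G=\E_n[bb'],\qquad
\widehat\Omega=(\widehat G^{-1}\otimes I)\,\E_n[bb'\otimes\widehat\Sigma]\,(\widehat G^{-1}\otimes I).
\]
The exponent in \eqref{post} equals $-\frac12S(h)'\widehat\Omega S(h)$.

Let $(e_i)$ be an orthonormal basis of $L^2(\cX)$, and let $\mathcal H^p$ be the space with norm $\|u\|_{\mathcal H^p}^2=\sum_ii^{2p/d}\la u,e_i\ra^2$. As in \citet{K23}, the prior $\mu$ is the law of $G/\sqrt{\lambda_n}$, where
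\[
G=\sum_{i\ge1}\sqrt{\ell_i}\,Z_ie_i,\qquad \ell_i\asymp i^{-1-2\alpha/d},\qquad \lambda_n=K\log n,
\]
and the $Z_i$ are independent standard normal variables. The RKHS $\HH$ of $G$ has norm $\|u\|_\HH^2=\sum_i\la u,e_i\ra^2/\ell_i$. It coincides with $\mathcal H^\beta$ for $\beta=\alpha+d/2$.

We measure ill-posedness by a modulus of continuity:
\[
\omega(x)=\sup\{\|u\|:\|u\|_\HH\le1,\ \|Du\|\le x\},\qquad \epsilon_n=\sqrt{\lambda_n/n},\qquad \delta_n=\omega(\epsilon_n).
\]

\begin{condition}[Prior, basis and weights]\label{c:basic}
$(i)$ $G$ is a Gaussian random element of $\Ht$, and $h_0\in\HH$. $(ii)$ $\sup_w|b(w)|^2\lesssim K$, and $\Pi_Kf\to f$ for each $f\in L^2(W)$. $(iii)$ $\widehat\Sigma$ is positive semidefinite, and $\sup_w\|\widehat\Sigma(w)-\Sigma(w)\|_{op}=o_\PP(\lambda_n^{-1/2})$ for a fixed symmetric $\Sigma$ whose eigenvalues are bounded away from $0$ and $\infty$.
\end{condition}

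\begin{condition}[First stage approximation]\label{c:approx}
We have $\|(I-\Pi)Du\|\lesssim\epsilon_n\|u\|_\HH$ for $u\in\HH$, and $\E\|(I-\Pi)DG\|^2\lesssim\lambda_n\epsilon_n^2$.
\end{condition}

\begin{condition}[Growth]\label{c:growth}
We have $\lambda_n\delta_n^\varkappa\to0$ and $\lambda_n\lesssim n^{1/2-1/q}$.
\end{condition}

Condition \ref{c:approx} bounds $K$ from below and Condition \ref{c:growth} bounds it from above. Corollary \ref{cor} verifies both in mildly ill-posed models.

\subsection{Contraction Rates}

\begin{theorem}[Contraction]\label{thm:rate}
Let Assumptions \ref{a:res}--\ref{a:lin} and Conditions \ref{c:basic}--\ref{c:growth} hold. In case (Q), suppose that $\omega(x)=o(\sqrt x)$ as $x\to0$. Then $\pi_n(\|h-h_0\|>M\delta_n)=o_\PP(1)$ for some constant $M$.
\end{theorem}

The requirement on $\omega$ takes the place of a curvature condition. It uses smoothness to dominate the quadratic remainder, as in the local identification analysis of \citet{CCLN14}.

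\subsection{Inference}

Put $S_0=S(h_0)$, $Tu=\sqrt n\,\E[b\otimes Du]$ and $\Omega=\E[bb'\otimes\Sigma]$. The approximating measure is
\[
d\cN_n(h)\propto\exp\big(-\tfrac12S^\circ(h)'\Omega S^\circ(h)\big)\,d\mu(h),\qquad S^\circ(h)=S_0+T(h-h_0).
\]
By conjugacy, $\cN_n$ is Gaussian. Its RKHS is $\HH$ with the inner product
\[
\la u,v\ra_n=\lambda_n\la u,v\ra_\HH+(Tu)'\Omega Tv=\lambda_n\la u,v\ra_\HH+n\la\Pi Du,\Pi Dv\ra_\Sigma .
\]
Its mean is $\widehat h=h_0-\bias_n-\noise_n$, where the bias $\bias_n\in\HH$ and the noise $\noise_n\in\HH$ are defined by
\begin{equation}\label{bz}
\la\bias_n,u\ra_n=\lambda_n\la h_0,u\ra_\HH,\qquad \la\noise_n,u\ra_n=(Tu)'\Omega S_0\qquad\forall\,u\in\HH .
\end{equation}
Let $\cL$ be the set of continuous linear functionals on $\Ht$ that do not vanish identically on $\HH$. Point evaluations are continuous on $\Ht$. For $L\in\cL$, define $v_L\in\HH$ by $\la v_L,u\ra_n=L(u)$ for all $u\in\HH$, and set
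\[
\sigma_L^2=\|v_L\|_n^2=\Var_{\cN_n}L,\qquad \tau_L^2=\sigma_L^2-\lambda_n\|v_L\|_\HH^2=(Tv_L)'\Omega Tv_L .
\]
Let $\bar h$ denote the mean of $\pi_n$.

\begin{theorem}[Nonparametric Bernstein--von Mises]\label{thm:kl}
Let Assumptions \ref{a:res}--\ref{a:lin} and Conditions \ref{c:basic}--\ref{c:growth} hold. In case (Q), suppose that $\delta_n=o(n^{-1/4})$. Then
\[
\KL(\pi_n\,\|\,\cN_n)=o_\PP(1),\qquad \|\bar h-\widehat h\|_n=o_\PP(1).
\]
The total variation distance between the $\pi_n$-law of $L(h-\bar h)/\sigma_L$ and $N(0,1)$ is $o_\PP(1)$, uniformly over $L\in\cL$.
\end{theorem}

\begin{definition}
A functional $L\in\cL$ is \emph{regular} if there is $g$ in the closure of the range of $D$ such that $L(u)=\la g,Du\ra_\Sigma$ for all $u\in\HH$.
\end{definition}

This says that $L$ lies in the range of $D^*$, the usual necessary condition for root-$n$ estimability \citep{ST12}. The next condition makes the bias negligible for all functionals at once.

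\begin{condition}[Undersmoothing]\label{c:under}
For some $\theta\in(0,1]$, we have $h_0\in\mathcal H^{(1+\theta)\beta}$ and $\lambda_n\delta_n^{2\theta}\to0$.
\end{condition}

\begin{theorem}[Root-$n$ functionals]\label{thm:reg}
Let the hypotheses of Theorem \ref{thm:kl} hold, and fix $L\in\cL$.
\begin{enumerate}
\item[$(i)$] If $L$ is not regular, then $\sup_{a\in\R}\pi_n(\sqrt n|L(h)-a|\le M)=o_\PP(1)$ for every $M$.
\item[$(ii)$] If $L$ is regular, the $\pi_n$-law of $\sqrt nL(h-\bar h)$ converges to $N(0,\|g\|_\Sigma^2)$ in total variation, in probability. Moreover,
\[
\sqrt n\,L(h_0-\bar h)=\sqrt n\,\E_n[g'\Sigma\rho_0]+\sqrt n\,L(\bias_n)+o_\PP(1).
\]
\item[$(iii)$] Under Condition \ref{c:under}, $\sqrt nL(\bias_n)\to0$ for every regular $L$. Without that condition, the same holds if $g=D\tilde\Phi$ with $\tilde\Phi\in\HH$ and $\sqrt{\lambda_n}\|(I-\Pi)\Sigma g\|\to0$.
\end{enumerate}
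\end{theorem}

The last sentence covers the functionals in Theorem 4 of \citet{K23}. Under Condition \ref{c:under}, the conclusions of that theorem hold if and only if $L$ is regular.

\begin{condition}[Optimal weighting]\label{c:opt}
We have $\Sigma(W)=\E[\rho_0\rho_0'\mid W]^{-1}$ and
\[
\sup_{\|u\|_n\le1}\sqrt n\,\|(I-\Pi)\Sigma\Pi Du\|\to0 .
\]
\end{condition}

The supremum is zero when $\Sigma$ is constant, as in NPQIV. It also tends to zero when $\Sigma$ is uniformly continuous and $b$ spans the piecewise polynomials of a given degree on a partition with vanishing mesh. To see this, approximate $\Sigma$ by a piecewise constant function.

Fix $\gamma\in(0,1)$, and let $z$ be the $1-\gamma/2$ quantile of $Z\sim N(0,1)$. Let $C_n(L)$ be the interval centered at $L(\bar h)$ whose radius is the $1-\gamma$ quantile of $|L(h-\bar h)|$ under $\pi_n$. Define also
\[
c_L=\int(h-\bar h)\,L(h-\bar h)\,d\pi_n(h),\qquad \widehat\tau_L^2=\max\big\{0,\ \Var_{\pi_n}L-\lambda_n\|c_L\|_\HH^2\big\}.
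\]
This estimates the sampling variance from posterior covariances, in the spirit of \citet{Efr15}. It requires no estimate of $D$.

\begin{theorem}[Coverage]\label{thm:cov}
Let the hypotheses of Theorem \ref{thm:kl} and Conditions \ref{c:under}--\ref{c:opt} hold.
\begin{enumerate}
\item[$(i)$] We have $\sup_{L\in\cL}\big|\PP(L(h_0)\in C_n(L))-\PP(\tau_L|Z|\le z\sigma_L)\big|\to0$. In particular,
\[
\liminf_{n\to\infty}\ \inf_{L\in\cL}\ \PP\big(L(h_0)\in C_n(L)\big)\ge1-\gamma ,
\]
and the coverage tends to $1-\gamma$ for each regular $L$.
\item[$(ii)$] If $\liminf_n\tau_L/\sigma_L>0$, then $\PP(|L(h_0-\bar h)|\le z\widehat\tau_L)\to1-\gamma$.
\item[$(iii)$] Suppose $q\ge3$ and $K^{7/2}=o(n)$. Let $J_n$ be nonrandom continuous seminorms on $\Ht$ that do not vanish identically on $\HH$, such as the supremum norm. Let $r_n$ be the $1-\gamma$ quantile of $J_n(h-\bar h)$ under $\pi_n$. Then $\liminf_n\PP(J_n(h_0-\bar h)\le ar_n)\ge1-\gamma$ for every $a>1$.
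\end{enumerate}
\end{theorem}

\subsection{Smoothness Thresholds}

Consider a mildly ill-posed model. By this we mean that, for some $\zeta\ge0$, all $k\ge1$ and all $u\in\HH$,
\begin{equation}\label{mild}
\|Du\|^2\gtrsim\sum_ii^{-2\zeta/d}\la u,e_i\ra^2,\qquad \|(I-\Pi_k)Du\|\lesssim k^{-(\beta+\zeta)/d}\|u\|_\HH .
\end{equation}
These bounds correspond to one half of the link condition in \citet{K23} and to the linearized form of his basis approximation condition.

\begin{corollary}\label{cor}
Let Assumptions \ref{a:res}--\ref{a:lin} hold with $\varkappa=1$ and $q=6$, together with Condition \ref{c:basic} and \eqref{mild}. Take $\alpha>d/2$ and $K\asymp n^{d/(2\beta+2\zeta+d)}$.
\begin{enumerate}
\item[$(i)$] Conditions \ref{c:approx} and \ref{c:growth} hold, and $\delta_n\lesssim n^{-\beta/(2\beta+2\zeta+d)}\sqrt{\log n}$. Theorems \ref{thm:rate} and \ref{thm:kl} apply in case (T). In case (Q), Theorem \ref{thm:rate} applies if $\alpha>\zeta-d/2$, and Theorem \ref{thm:kl} applies if $\alpha>\zeta$.
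\item[$(ii)$] Condition \ref{c:under} holds if $h_0\in\mathcal H^p$ for some $p>\alpha+d$.
\item[$(iii)$] Suppose that the first bound in \eqref{mild} is two-sided and that $\sum_{i\le j}L(e_i)^2\asymp j$, as for point evaluation in the trigonometric basis. Then $\sigma_L\lesssim n^{-\beta/(2\beta+2\zeta+d)}$ and $\liminf_n\tau_L/\sigma_L>0$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\zeta>d/2$ and $\alpha>d/2$. In each case below there is a model that satisfies the standing hypotheses of Corollary \ref{cor} and Condition \ref{c:opt}, and has the stated property.
\begin{enumerate}
\item[$(i)$] Let $\zeta-d/2<\alpha<\zeta$. Then (Q) holds, $h_0=0$, and $L(h)=\int h$ is regular with $g=De_1$. Nevertheless $\pi_n(\sqrt nL(h-h_0)<-M)\to1$ in probability for every $M$.
\item[$(ii)$] Let $\beta\le p<\alpha+d$. Then the model is linear, $h_0\in\mathcal H^p$, and some regular $L$ has $\liminf_n\PP(L(h_0)\in C_n(L))=0$.
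\end{enumerate}
\end{theorem}

\begin{remark}[Scope]
Theorem \ref{thm:sharp} concerns the quasi-posterior with $K$ as in Corollary \ref{cor}. It says nothing about other procedures or about the boundary cases. Our hypotheses also ask for more than \citet{K23} in some respects. Bound (Q) is a two-point version of his quadratic remainder bound. Condition \ref{c:growth} ties $K$ to the number of moments of $\rho_0$, although six always suffice in Corollary \ref{cor}. Finally, under exponential ill-posedness $\delta_n$ is logarithmic, so only case (T) is available, and Condition \ref{c:growth} can then be more demanding than its counterpart there.
\end{remark}

\section{Proofs}\label{sec:proofs}

We drop the index $n$ from $\lambda,\epsilon,\delta,\pi,\cN,\bias,\noise$. Put $\Delta=h-h_0$, $N=Kd_\rho$, $F=1+|\rho_0|$ and $\eta=\delta^\varkappa$. All lemmas assume the hypotheses of Theorem \ref{thm:rate}.

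For $f\in L^2(W)$ let $[f]=\E[b\otimes f]\in\R^N$, so that $|[f]|=\|\Pi f\|$. For $v\in\R^N$ with blocks $v_k\in\R^{d_\rho}$ let $v(w)=\sum_kb_k(w)v_k$, so that $\E|v(W)|^2=|v|^2$. Decompose
\[
S(h)=\widetilde S(h)+\nu(h),\qquad \widetilde S(h)=S_0+\sqrt n[m(h)],\qquad \nu(h)=\sqrt n(\E_n-\E)[b\otimes(\rho_h-\rho_0)].
\]
Let $\widetilde\pi$ be the probability measure with $d\widetilde\pi\propto\exp(-\frac12\widetilde S'\Omega\widetilde S)\,d\mu$.

The modulus $\omega$ is nondecreasing, and $\omega(cx)\le c\,\omega(x)$ for $c\ge1$. Condition \ref{c:growth} gives $\epsilon\to0$, and testing with a small multiple of $\epsilon e_1$ gives $\epsilon\lesssim\delta$. Hence
\begin{equation}\label{small}
\lambda\epsilon\lesssim\lambda\delta\lesssim\lambda\eta\to0 .
\end{equation}
By Condition \ref{c:approx} and the definition of $\omega$, every $u\in\HH$ satisfies
\begin{equation}\label{norms}
\|u\|_\HH\le\frac{\|u\|_n}{\sqrt\lambda},\qquad \|Du\|\lesssim\frac{\|u\|_n}{\sqrt n},\qquad \|u\|\lesssim\frac{\delta\|u\|_n}{\sqrt\lambda}.
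\end{equation}
The eigenvalues of $\Omega$ are bounded away from $0$ and $\infty$. The matrix Bernstein inequality \citep[Theorem 1.6]{Tro12} gives $\|\widehat G-I\|_{op}+\|\E_n[bb'\otimes\Sigma]-\Omega\|_{op}=O_\PP(\epsilon)$. Also $\E|S_0|^2\lesssim K=o(\lambda)$. Therefore
\begin{equation}\label{weights}
|S_0|\le\sqrt\lambda\ \text{ w.p.a.1},\qquad \|\widehat\Omega-\Omega\|_{op}=O_\PP\Big(\epsilon+\sup_w\|\widehat\Sigma-\Sigma\|_{op}\Big)=o_\PP(\lambda^{-1/2}).
\end{equation}
We localize to the sets
\begin{align*}
\Theta(M)&=\{h\in\Ht(M):\|\Delta\|\le M\delta,\ \|D\Delta\|\le M\epsilon\},\\
\Theta^*(M)&=\{h\in\Theta(M):|\nu(h)|\le(\lambda\eta)^{1/4}\}.
\end{align*}
The set $\Theta(M)$ is nonrandom, convex and closed in $L^2(\cX)$. On it, $\|R(h)\|\lesssim\delta^2=o(\epsilon)$ in case (Q), and $\|R(h)\|\lesssim\delta\epsilon$ in case (T). In both cases
\begin{equation}\label{onTheta}
|T\Delta|+\sqrt n\,|[m(h)]|\lesssim\sqrt\lambda\qquad\text{on }\Theta(M).
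\end{equation}

Let $\HH_2=\{u\in\HH:Tu=0\}$. Its orthogonal complement $\HH_1$ in $\HH$ has dimension at most $N$. Since $\HH$ is dense in $L^2(\cX)$ and $T$ has finite rank, each $h\in\Ht$ splits uniquely as $h=h_1+h_2$ with $h_1\in\HH_1$ and $Th_2=0$. Expanding $G$ in an orthonormal basis adapted to $\HH_1\oplus\HH_2$ shows that $h_1$ and $h_2$ are independent under $\mu$. Define the norm
\[
\fn(h)=\|h\|_{\Ht}+\|h_1\|_\HH+\|h_2\|/\delta+\|Dh_2\|/\epsilon .
\]

\begin{lemma}\label{lem:prior}
The following hold for large $n$.
\begin{enumerate}
\item[$(i)$] For every $c$ there is $M$ such that $\mu(\fn>M)\le e^{-c\lambda}$.
\item[$(ii)$] There are $M_0$ and $c_0$ such that $\mu(\Theta(M_0))\ge e^{-c_0\lambda}$.
\item[$(iii)$] If $\fn(h)\le M$, then $\|(I-\Pi)D\Delta\|\lesssim\epsilon$ and $\|\Delta\|\lesssim\omega(\epsilon+\|D\Delta\|)$, with constants depending on $M$.
\end{enumerate}
\end{lemma}

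\begin{proof}[Proof of Lemma \ref{lem:prior}]
$(i)$ For $u\in\HH_2$, Condition \ref{c:approx} gives $\|Du\|=\|(I-\Pi)Du\|\lesssim\epsilon\|u\|_\HH$, and so $\|u\|\lesssim\delta\|u\|_\HH$. As $\HH$ embeds continuously in $\Ht$, it follows that $\fn(u)\lesssim\|u\|_\HH=|u|_\mu/\sqrt\lambda$ for all $u\in\HH$. By (G1), it suffices to show that $\int\fn\,d\mu\lesssim1$.

The first two terms of $\fn$ have second moments $O(1/\lambda)$ and $O(N/\lambda)$. By independence and Condition \ref{c:approx},
\[
\int\|Dh_2\|^2d\mu=\int\|(I-\Pi)Dh_2\|^2d\mu\le\int\|(I-\Pi)Dh\|^2d\mu\lesssim\epsilon^2 .
\]
The variance of $\la h_2,e_i\ra$ is at most $\ell_i/\lambda$ by independence. It is also $O(\delta^2/\lambda)$ by the bound on $\HH_2$. The span of $e_1,\dots,e_{N+1}$ contains a nonzero element of $\HH_2$, which forces $N^{-2\beta/d}\lesssim\delta^2$. Thus $\lambda\int\|h_2\|^2d\mu\lesssim N\delta^2+\sum_{i>N}\ell_i\lesssim N\delta^2$.

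$(ii)$ Since $\fn(h_2)\lesssim\fn(h)$, there is $M'$ with $\mu(\fn(h_2)\le M')\ge1/2$. Let $C$ be the symmetric set $\{\|h_1\|_\HH\le\epsilon,\ \fn(h_2)\le M'\}$. For large $n$ we have $N\le\lambda$ and $n^{-1/2}\le\epsilon\le1$, so
\[
\mu(C)\ge\tfrac12\PP(|Z|\le\epsilon)^N\ge\tfrac12(\epsilon/3)^N\ge e^{-O(\lambda)} .
\]
Because $\epsilon\lesssim\delta$, we have $h_0+C\subset\Theta(M_0)$ for some $M_0$. Now apply (G2) with $|h_0|_\mu^2=\lambda\|h_0\|_\HH^2$.

$(iii)$ Write $\Delta=(h_1-h_0)+h_2$. The first summand has bounded $\HH$-norm, and its image under $D$ has norm at most $\|D\Delta\|+M\epsilon$. The second satisfies $\|h_2\|\le M\delta$ and $\|Dh_2\|\le M\epsilon$. The claims follow from Condition \ref{c:approx} and the definition of $\omega$.
\end{proof}

\begin{lemma}\label{lem:nu}
For all $M$ and $c$ there is $C$ such that, w.p.a.1,
\[
\mu\big(h\in\Ht(M):|\nu(h)|>C\sqrt\lambda\big)\le e^{-c\lambda},\qquad \mu\big(\Theta(M)\setminus\Theta^*(M)\big)\le e^{-c\lambda}.
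\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:nu}]
Fix $h$ and a unit vector $v\in\R^N$. Then $v'\nu(h)$ is a sum of independent centered variables bounded by $O(\sqrt{K/n})$. By Assumption \ref{a:res} its variance is $O(V)$, where $V=1$ on $\Ht(M)$ and $V=\eta$ on $\Theta(M)$. Apply Bernstein's inequality on a $1/2$-net of the sphere with at most $5^N$ points. For $C'$ large enough,
\[
\PP\big(|\nu(h)|>C'(\sqrt{V\lambda}+\lambda\epsilon)\big)\le e^{-(c+1)\lambda}.
\]
By \eqref{small}, the threshold is $O(\sqrt\lambda)$ in the first case and $o((\lambda\eta)^{1/4})$ in the second. Integrate over $h$ with respect to $\mu$, and use Fubini's theorem and Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:loc}
There is $C_0$ with the following property. For every $c>0$ there is $M$ such that, w.p.a.1, each of $\pi$, $\widetilde\pi$ and $\cN$ has normalizing constant at least $e^{-C_0\lambda}$ and gives mass at most $e^{-c\lambda}$ to the complement of $\Theta^*(M)$.
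\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:loc} and Theorem \ref{thm:rate}]
By \eqref{weights} and \eqref{onTheta}, all three exponents are $O(\lambda)$ on $\Theta^*(M_0)$ w.p.a.1. By Lemmas \ref{lem:prior} and \ref{lem:nu}, this set has prior mass at least $\frac12e^{-c_0\lambda}$ w.p.a.1. This gives $C_0$.

Consider $\pi$, and put $c'=c+C_0+1$. A set has $\pi$-mass at most $e^{-(c+1)\lambda}$ if its prior mass is at most $e^{-c'\lambda}$, or if $\frac12S'\widehat\Omega S\ge c'\lambda$ on it. Outside three such sets we have $\fn(h)\le M_1$, $|\nu(h)|\lesssim\sqrt\lambda$ and $|S(h)|\lesssim\sqrt\lambda$. There,
\begin{equation}\label{weak}
\fn(h)\le M_1,\qquad \|\Pi m(h)\|\le M_2\epsilon,
\end{equation}
for constants $M_1,M_2$. We show that \eqref{weak} implies $h\in\Theta(M)$ for some $M$ and all large $n$. Lemma \ref{lem:nu} then disposes of $\Theta(M)\setminus\Theta^*(M)$.

First, $\|\Delta\|\to0$ uniformly under \eqref{weak}. Otherwise compactness gives functions $h^{(n)}$ that satisfy \eqref{weak} and converge along a subsequence to some $h^*\ne h_0$ in $\Ht(M_1)$. Then
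\[
\|m(h^*)\|\le\|(I-\Pi)m(h^*)\|+\|m(h^*)-m(h^{(n)})\|+\|\Pi m(h^{(n)})\|\to0,
\]
which contradicts Assumption \ref{a:id}.

Next, Lemma \ref{lem:prior}$(iii)$ gives $\|D\Delta\|\lesssim\epsilon+\|R(h)\|$. In case (T) the last term is $o(\|D\Delta\|)$, so $\|D\Delta\|\lesssim\epsilon$. In case (Q) the same lemma gives $\|\Delta\|\lesssim\omega(\epsilon+\|\Delta\|^2)$. If $\|\Delta\|^2>\epsilon$, this reads $\|\Delta\|\lesssim\omega(\|\Delta\|^2)=o(\|\Delta\|)$, which is impossible for large $n$. So $\|\Delta\|^2\le\epsilon$, and again $\|D\Delta\|\lesssim\epsilon$. In both cases Lemma \ref{lem:prior}$(iii)$ now yields $\|\Delta\|\lesssim\delta$.

For $\widetilde\pi$, the argument is the same with $\nu$ absent from the exponent. For $\cN$, also replace $m(h)$ by $D\Delta$, which has the unique zero $h_0$ and no remainder.
\end{proof}

From now on $\Theta=\Theta(M)$ and $\Theta^*=\Theta^*(M)$, where $M$ corresponds to $c=C_0+2$. Let $P$ be $\cN$ or $\widetilde\pi$, and let $P^\Theta=P(\cdot\mid\Theta)$. Call a random bounded function $r$ on $\Theta$ \emph{$P$-negligible} if
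\[
\Psi_r(s)=\log\iint e^{s\{r(h)-r(h')\}}\,dP^\Theta(h)\,dP^\Theta(h')=o_\PP(1)\qquad\forall\,s\in\R .
\]
Jensen's inequality gives $\Psi_r\ge0$, and the Cauchy--Schwarz inequality gives $2\Psi_{r+r'}(s)\le\Psi_r(2s)+\Psi_{r'}(2s)$. So finite sums of negligible functions are negligible. Any $r$ with $\sup_\Theta|r|=o_\PP(1)$ is negligible.

\begin{lemma}\label{lem:comp}
Let $f=d\pi/dP$. Suppose that, w.p.a.1, $f$ is proportional to $e^{-r}$ on $\Theta^*$, where $r$ is $P$-negligible. Then $\int_{\Theta^*}(f-1)^2dP=o_\PP(1)$. In particular, $\|\pi-P\|_{TV}=o_\PP(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Center $r$ under $P^\Theta$. By Jensen's inequality, $1\le\int e^{sr}dP^\Theta\le e^{\Psi_r(s)}$. Taking $s=-1$ and $s=-2$ gives $\int(e^{-r}-1)^2dP^\Theta=o_\PP(1)$. Write $f=ke^{-r}$ on $\Theta^*$. By Lemma \ref{lem:loc}, both $P(\Theta^*)$ and $\pi(\Theta^*)=k\int_{\Theta^*}e^{-r}dP$ tend to one in probability. Hence $k=1+o_\PP(1)$, and the claims follow.
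\end{proof}

The next lemma handles the interaction between the moment vector and the first stage error. The product of their norms need not be small.

\begin{lemma}\label{lem:cavity}
Let $x_0(h)=T\Delta$ if $P=\cN$, and $x_0(h)=\sqrt n[m(h)]$ if $P=\widetilde\pi$. There is a $P$-negligible function that, w.p.a.1, equals $(S_0+x_0(h))'\Omega\nu(h)$ on $\Theta^*$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cavity}]
\textbf{$(i)$ Truncation.} A subscript $i$ denotes evaluation at observation $i$. Put
\[
x_i=\frac{b(W_i)\otimes\rho_{0,i}}{\sqrt n}\,\mathbf 1\{F_i\le n^{1/q}\},\qquad
y_i(h)=\frac{b(W_i)\otimes(\rho_{h,i}-\rho_{0,i})-[m(h)]}{\sqrt n}.
\]
Let $\xi_i(h)=(x_i,y_i(h))\in\R^{2N}$ and $\xi(h)=(x_0(h),0)+\sum_i\xi_i(h)$. Since $n\PP(F>n^{1/q})\to0$, we have $\xi(h)=(S_0+x_0(h),\nu(h))$ w.p.a.1. By \eqref{weights} and \eqref{onTheta} there is a nonrandom $A\asymp\sqrt\lambda$ such that, w.p.a.1, $|S_0+x_0|\le A$ on $\Theta$ and $|\xi|\le A$ on $\Theta^*$.

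Let $\chi$ be a smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $x,y\in\R^N$ define
\[
a(x,y)=\chi\Big(\frac{|x|^2+|y|^2}{A^2}\Big)\Omega x,\qquad
U_s(x,y)=-\frac12\chi\Big(\frac{|x|^2}{A^2}\Big)x'\Omega x+s\,a(x,y)'y .
\]
Rescaling to $A=1$ shows that, for fixed $s$ and with constants free of $N$,
\begin{equation}\label{derivs}
|a|+|\nabla U_s|\lesssim A,\qquad \|\nabla a\|_{op}+\|\nabla^2U_s\|_{op}\lesssim1 .
\end{equation}
Set $r(h)=a(\xi(h))'\nu(h)$. Let $\la\cdot\ra_s$ denote expectation under the probability measure on $\Theta$ proportional to $e^{U_s(\xi(h))}d\mu(h)$. Then, w.p.a.1, $r$ has the required values on $\Theta^*$ and $\la\cdot\ra_0$ is expectation under $P^\Theta$.

The function $\psi(s)=\log\la e^{sr}\ra_0$ is convex, with $\psi(0)=0$ and $\psi'(s)=\la r\ra_s$. Hence
\[
0\le\psi(s)+\psi(-s)\le s\la r\ra_s-s\la r\ra_{-s}.
\]
As $\Psi_r(s)=\psi(s)+\psi(-s)$ w.p.a.1, Markov's inequality and \eqref{small} reduce the lemma to the bound
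\begin{equation}\label{goal}
|\E\la r\ra_s|\lesssim\lambda\eta\qquad\text{for each fixed }s\in\R .
\end{equation}

\textbf{$(ii)$ Bounds for one observation.} Let $h,h'\in\Theta$, $v\in\R^N$ and $u=(u_1,u_2)\in\R^{2N}$. Assumption \ref{a:res} gives $\E[F|\rho_h-\rho_0|\mid W]\lesssim\eta$, and in particular $|[m(h)]|\lesssim\eta$. Thus
\begin{align*}
\sqrt n\,|v'y_i(h)|&\lesssim|v(W_i)|\,|\rho_{h,i}-\rho_{0,i}|+|v|\eta,\\
\sqrt n\,|u'\xi_i(h')|&\lesssim F_i\big(|u_1(W_i)|+|u_2(W_i)|+|u|\big).
\end{align*}
Likewise $\sqrt n|y_i(h)|\lesssim\sqrt K|\rho_{h,i}-\rho_{0,i}|+\eta$ and $\sqrt n|\xi_i(h')|\lesssim\sqrt KF_i$. Multiply these bounds, condition on $W_i$, and apply the Cauchy--Schwarz inequality in $W_i$. This gives
\begin{equation}\label{oneobs}
\E\big[|v'y_i(h)|\,|u'\xi_i(h')|\big]\lesssim\frac{|v||u|\eta}n,\qquad
\E\big[|y_i(h)|\,|\xi_i(h')|\big]\lesssim\frac{K\eta}n .
\end{equation}
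The truncation and Condition \ref{c:growth} also give the almost sure bound
\begin{equation}\label{tilt}
A\sup_{h\in\Theta}|\xi_i(h)|\lesssim\lambda n^{1/q-1/2}\lesssim1 .
\end{equation}

\textbf{$(iii)$ Leaving one observation out.} We have $\la r\ra_s=\sum_i\la a(\xi)'y_i\ra_s$. Fix $i$, and let $\xi^-=\xi-\xi_i$. Define $\la\cdot\ra^-$ in the same way as $\la\cdot\ra_s$, with $\xi^-$ in place of $\xi$. Both $\xi^-$ and $\la\cdot\ra^-$ are independent of observation $i$. Put
\[
\phi(h)=a(\xi^-(h))'y_i(h),\qquad \vartheta(h)=U_s(\xi(h))-U_s(\xi^-(h)).
\]
The density of $\la\cdot\ra_s$ with respect to $\la\cdot\ra^-$ is $e^\vartheta/\la e^\vartheta\ra^-$. By \eqref{derivs} and \eqref{tilt}, $|\vartheta|\lesssim1$. So this density is bounded, and it differs from $1$ by $O(|\vartheta|+\la|\vartheta|\ra^-)$. Also $|a(\xi)'y_i-\phi|\lesssim|\xi_i||y_i|$. Therefore
\begin{equation}\label{loo}
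\big|\la a(\xi)'y_i\ra_s-\la\phi\ra^-\big|\lesssim\la|\xi_i||y_i|\ra^-+\la|\phi||\vartheta|\ra^-+\la|\phi|\ra^-\la|\vartheta|\ra^- .
\end{equation}
Let $\E^{(i)}$ integrate over observation $i$ only. It commutes with $\la\cdot\ra^-$. Since $y_i(h)$ is centered, $\E^{(i)}\la\phi\ra^-=0$. By Taylor's theorem, \eqref{derivs} and \eqref{tilt},
\begin{align*}
|\phi(h)||\vartheta(h')|&\lesssim|\phi(h)|\,|\nabla U_s(\xi^-(h'))'\xi_i(h')|+A|y_i(h)||\xi_i(h')|^2\\
&\lesssim|a(\xi^-(h))'y_i(h)|\,|\nabla U_s(\xi^-(h'))'\xi_i(h')|+|y_i(h)||\xi_i(h')| .
\end{align*}
Now \eqref{oneobs} gives $\E^{(i)}[|\phi(h)||\vartheta(h')|]\lesssim(A^2+K)\eta/n$ for all $h,h'\in\Theta$. So each term on the right of \eqref{loo} has expectation $O(\lambda\eta/n)$. Summing over $i$ proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kl}]
In case (Q), $\omega(n^{-1/2})\le\delta_n=o(n^{-1/4})$. By monotonicity, $\omega(x)=o(\sqrt x)$, so the lemmas apply.

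\textbf{$(i)$ Expansion.} Let $\Gamma(h)=\sqrt n[R(h)]$, so that $S=S^\circ+\Gamma+\nu$. On $\Theta$ we have $|\Gamma|\lesssim\sqrt n\delta^2$ in case (Q), and $|\Gamma|\lesssim\sqrt\lambda\delta$ in case (T). Both bounds tend to zero. Take $A\asymp\sqrt\lambda$ such that $|S^\circ|\le A$ on $\Theta$ w.p.a.1. By \eqref{weights}, uniformly on $\Theta^*$,
\begin{equation}\label{expand}
\tfrac12S'\widehat\Omega S-\tfrac12{S^\circ}'\Omega S^\circ
=\tfrac12{S^\circ}'(\widehat\Omega-\Omega)S^\circ+{S^\circ}'\Omega\Gamma+{S^\circ}'\Omega\nu+o_\PP(1).
\end{equation}
We show that each term on the right agrees on $\Theta^*$, w.p.a.1, with an $\cN$-negligible function. For the third term this is Lemma \ref{lem:cavity}. The fourth term can be extended by zero.

\textbf{$(ii)$ Weights and nonlinearity.} Suppose that $r$ is bounded and Borel on $\Ht$, and that $|r(h+u)-r(h)|\le\ell\|u\|_n$ for $u\in\HH$, where $\ell=o_\PP(1)$. By symmetry and (G1),
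\[
e^{\Psi_r(s)}-1=\iint\big\{\cosh\big(s[r(h)-r(h')]\big)-1\big\}\,d\cN^\Theta\,d\cN^\Theta\le\frac{e^{s^2\ell^2}-1}{\cN(\Theta)^2}.
\]
So any such $r$ is $\cN$-negligible.

Let $\bar S(h)$ be the Euclidean projection of $S^\circ(h)$ onto the ball of radius $A$. It satisfies $|\bar S(h+u)-\bar S(h)|\le|Tu|\lesssim\|u\|_n$. For the first term of \eqref{expand}, take $r=\frac12\bar S'(\widehat\Omega-\Omega)\bar S$. Then $\ell\lesssim\sqrt\lambda\|\widehat\Omega-\Omega\|_{op}=o_\PP(1)$.

In case (T), the second term is $O(\lambda\delta)=o(1)$ uniformly on $\Theta$. In case (Q), let $h^\Theta$ be the nearest point to $h$ in $\Theta$ for the $L^2(\cX)$ norm. The map $h\mapsto h^\Theta$ is $1$-Lipschitz in that norm. By (Q) and \eqref{norms},
\[
|\Gamma((h+u)^\Theta)-\Gamma(h^\Theta)|\lesssim\sqrt n\,\delta\|u\|\lesssim\sqrt n\,\delta^2\|u\|_n/\sqrt\lambda .
\]
Hence $r(h)=\bar S(h)'\Omega\Gamma(h^\Theta)$ has $\ell\lesssim\sqrt n\delta^2+A\sqrt n\delta^2/\sqrt\lambda\lesssim\sqrt n\delta^2\to0$.

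\textbf{$(iii)$ Relative entropy.} Let $f=d\pi/d\cN$. Lemma \ref{lem:comp} and the bound $f\log f\le(f-1)^2+(f-1)$ give $\int_{\Theta^*}\log f\,d\pi\le o_\PP(1)$. By Lemma \ref{lem:loc}, w.p.a.1 we have, for all $h$,
\[
\log f(h)\le\tfrac12{S^\circ}'\Omega S^\circ+C_0\lambda\lesssim n(1+\|h\|^2),\qquad \frac{d\pi}{d\mu}(h)\le e^{C_0\lambda}.
\]
By the Cauchy--Schwarz inequality, the integral of $\log f$ over the complement of $\Theta^*$ is at most a constant times
\[
n\Big(e^{-(C_0+2)\lambda}\,e^{C_0\lambda}\int(1+\|h\|^2)^2d\mu\Big)^{1/2}\lesssim ne^{-\lambda}=n^{1-K}\to0 .
\]
Thus $k=\KL(\pi\,\|\,\cN)=o_\PP(1)$.

\textbf{$(iv)$ Moments.} For each $L\in\cL$, the $\pi$-law of $L(h-\widehat h)/\sigma_L$ has relative entropy at most $k$ with respect to $N(0,1)$. By (G5),
\begin{equation}\label{mom}
|L(\bar h-\widehat h)|\le\sqrt{2k}\,\sigma_L,\qquad \big|(\Var_\pi L)^{1/2}-\sigma_L\big|\le\sqrt{2k}\,\sigma_L .
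\end{equation}
A continuous functional that vanishes on $\HH$ vanishes $\mu$-almost surely, so it satisfies \eqref{mom} with $\sigma_L=0$. Now (G3) gives $\|\bar h-\widehat h\|_n\le\sqrt{2k}$. The last claim of the theorem follows from \eqref{mom} and Pinsker's inequality.
\end{proof}

\begin{lemma}\label{lem:bias}
Under Condition \ref{c:under}, $\|\bias\|_n\to0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
By the Cauchy--Schwarz and H\"older inequalities and \eqref{norms},
\[
\lambda|\la h_0,u\ra_\HH|\lesssim\lambda\|u\|_{\mathcal H^{(1-\theta)\beta}}\lesssim\lambda\|u\|^\theta\|u\|_\HH^{1-\theta}\lesssim\sqrt\lambda\,\delta^\theta\|u\|_n .
\]
The claim follows from \eqref{bz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
$(i)$ For fixed nonzero $u\in\HH$, we have $\sigma_L\ge L(u)/\|u\|_n$ and $\|u\|_n^2/n\to\|Du\|_\Sigma^2$. Therefore
\begin{equation}\label{lower}
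\liminf_n\sqrt n\,\sigma_L\ge\sup_{u\in\HH\setminus\{0\}}L(u)/\|Du\|_\Sigma .
\end{equation}
By the Riesz theorem, the supremum equals $\|g\|_\Sigma$ if $L$ is regular and is infinite otherwise. In the second case the claim follows from Theorem \ref{thm:kl}.

$(ii)$ For regular $L$ and $u\in\HH$,
\begin{equation}\label{split}
L(u)=\la g,\Pi Du\ra_\Sigma+\la(I-\Pi)\Sigma g,Du\ra=\la g,\Pi Du\ra_\Sigma+o(\|u\|_n/\sqrt n),
\end{equation}
uniformly in $u$, by \eqref{norms}. So $\sqrt n\sigma_L\le\|g\|_\Sigma+o(1)$, and \eqref{lower} gives $n\sigma_L^2\to\|g\|_\Sigma^2$. Theorem \ref{thm:kl} now yields the limit of the posterior law.

Let $g_n=n\Pi Dv_L$, so that $n\sigma_L^2=\|g_n\|_\Sigma^2+n\lambda\|v_L\|_\HH^2$. Taking $u=nv_L$ in \eqref{split} gives $n\sigma_L^2=\la g,g_n\ra_\Sigma+o(1)$. Hence
\begin{equation}\label{gn}
\|g_n-g\|_\Sigma^2+n\lambda\|v_L\|_\HH^2=n\sigma_L^2-2\la g,g_n\ra_\Sigma+\|g\|_\Sigma^2\to0 .
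\end{equation}
By \eqref{bz}, $L(\noise)=(Tv_L)'\Omega S_0=\E_n[(\Pi\Sigma g_n)'\rho_0]$. We have $\Pi\Sigma g_n\to\Sigma g$ in $L^2(W)$. As $\rho_0$ has conditional mean zero and bounded conditional variance, $\sqrt nL(\noise)=\sqrt n\E_n[g'\Sigma\rho_0]+o_\PP(1)$. The expansion follows from $h_0-\widehat h=\bias+\noise$ and \eqref{mom}.

$(iii)$ The first claim follows from $|L(\bias)|\le\sigma_L\|\bias\|_n$ and Lemma \ref{lem:bias}. If $g=D\tilde\Phi$, then $\|(I-\Pi)g\|\lesssim\epsilon$, and
\[
\la v_L-\tilde\Phi/n,u\ra_n=\la(I-\Pi)g,\Pi Du\ra_\Sigma+\la(I-\Pi)\Sigma g,Du\ra-\frac\lambda n\la\tilde\Phi,u\ra_\HH .
\]
By \eqref{norms}, $\sqrt n\|v_L-\tilde\Phi/n\|_n\lesssim\epsilon+\|(I-\Pi)\Sigma g\|$. Therefore
\[
\sqrt n|L(\bias)|=\sqrt n\,\lambda|\la h_0,v_L\ra_\HH|\lesssim\sqrt\lambda\big(\epsilon+\|(I-\Pi)\Sigma g\|\big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
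Let $f_L=\sqrt n\Pi Dv_L$, so that $\tau_L=\|f_L\|_\Sigma$ and $L(\noise)=\sqrt n\E_n[(\Pi\Sigma f_L)'\rho_0]$. By Condition \ref{c:opt},
\begin{equation}\label{var}
\Var L(\noise)=\|\Pi\Sigma f_L\|_{\Sigma^{-1}}^2=\tau_L^2+o(\sigma_L^2)\qquad\text{uniformly over }L\in\cL .
\end{equation}

$(i)$ Take any sequence $L=L_n$ in $\cL$, and any subsequence along which $\tau_L/\sigma_L\to\kappa\in[0,1]$. The variable $L(\noise)/\sigma_L$ is a sum of independent centered terms, each $O(\sqrt{K/n}\,|\rho_{0,i}|)$. The sum of their $q$th absolute moments is $O(K^{q/2}n^{1-q/2})=o(1)$. Lyapunov's theorem, \eqref{var}, \eqref{mom} and Lemma \ref{lem:bias} give
\begin{equation}\label{clt}
L(h_0-\bar h)/\sigma_L\rightsquigarrow N(0,\kappa^2).
\end{equation}
By Theorem \ref{thm:kl}, the radius of $C_n(L)$ is $(z+o_\PP(1))\sigma_L$. So the coverage tends to $\PP(\kappa|Z|\le z)$, which is continuous in $\kappa\in[0,1]$ and is at least $1-\gamma$. Since the sequence was arbitrary, the convergence is uniform. For fixed regular $L$, \eqref{gn} gives $\kappa=1$.

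$(ii)$ By \eqref{mom}, $|\Var_\pi L'-\sigma_{L'}^2|\le o_\PP(1)\sigma_{L'}^2$ uniformly in $L'$. Polarization gives $|L'(c_L-v_L)|\le o_\PP(1)\sigma_L\sigma_{L'}$. By (G3), $c_L\in\HH$ and $\|c_L-v_L\|_n=o_\PP(\sigma_L)$. Then \eqref{norms} gives $\widehat\tau_L^2=\tau_L^2+o_\PP(\sigma_L^2)$, and the claim follows from \eqref{clt}.

$(iii)$ Write $J=J_n$ and $\sigma=\sup_{\|u\|_n\le1}J(u)$. Fix $p_0\in(0,1-\gamma)$, and let $q_n$ be the $p_0$ quantile of $J(h-\widehat h)$ under $\cN$. This quantile is nonrandom. By the Hahn--Banach theorem, some $L\in\cL$ has $|L|\le J$ and $\sigma_L\ge\sigma/2$. Hence $q_n\gtrsim\sigma$, and $J(\bar h-\widehat h)+J(\bias)=o_\PP(q_n)$. With Theorem \ref{thm:kl}, this gives
\[
r_n\ge(1-o_\PP(1))q_n,\qquad J(h_0-\bar h)\le J(\noise)+o_\PP(q_n).
\]
The event $\{J(\noise)\le\sqrt a\,q_n\}$ says that $S_0$ lies in a nonrandom convex set. For a normalized sum of $n$ independent copies of a centered vector $\xi\in\R^N$ with identity covariance, \citet{Ben03} bounds the error of normal approximation over convex sets by a constant times $N^{1/4}\E|\xi|^3/\sqrt n$. The eigenvalues of $\Var S_0=\E[bb'\otimes\Sigma^{-1}]$ are bounded below, so here the error is $O(K^{7/4}/\sqrt n)=o(1)$.

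We may therefore take $S_0$ to be Gaussian. For large $n$, \eqref{var} gives $\Var L(\noise)\le a\sigma_L^2$ for all $L$. By (G4), the event has probability at least $p_0$. Let $p_0\uparrow1-\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
$(i)$ The choice of $K$ gives $K^{-(\beta+\zeta)/d}\asymp\sqrt{K/n}\le\epsilon$, which is the first half of Condition \ref{c:approx}. The operator $\Pi_kD$ has rank at most $kd_\rho$. So by \eqref{mild}, the $j$th singular value of $(I-\Pi)D:\HH\to L^2(W)$ is $O(\max(j,K)^{-(\beta+\zeta)/d})$. The squares sum to $\E\|(I-\Pi)DG\|^2$, which is thus $O(K^2/n)=O(\lambda\epsilon^2)$.

H\"older's inequality gives $\omega(x)\lesssim x^{\beta/(\beta+\zeta)}$, so $\delta\lesssim K^{-\beta/d}\sqrt{\log n}$. Since $\beta>d$, we have $\lambda\delta\to0$ and $\lambda=o(n^{1/3})$. This is Condition \ref{c:growth}. If $\alpha>\zeta-d/2$, then $\beta>\zeta$ and $\omega(x)=o(\sqrt x)$. If $\alpha>\zeta$, then $4\beta>2\beta+2\zeta+d$ and $\delta=o(n^{-1/4})$.

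$(ii)$ Take $\theta=\min\{1,(p-\beta)/\beta\}$. Then $2\theta\beta>d$, so $\lambda\delta^{2\theta}\to0$.

$(iii)$ For $1\le x\le\log n$, let $\|u\|_{n,x}^2=\lambda\|u\|_\HH^2+xn\|\Pi Du\|_\Sigma^2$ and $V(x)=\sup_uL(u)^2/\|u\|_{n,x}^2$. Since $xn\|(I-\Pi)Du\|^2\lesssim\lambda\|u\|_\HH^2$, dropping $\Pi$ changes this norm by a bounded factor. With $j_x=(xn/\lambda)^{d/(2\beta+2\zeta)}$ and constants free of $x$,
\[
V(x)\asymp\sum_i\frac{L(e_i)^2}{\lambda i^{2\beta/d}+xn\,i^{-2\zeta/d}}\asymp\frac{j_x^{1-2\beta/d}}\lambda=\frac1\lambda\Big(\frac{xn}\lambda\Big)^{-\alpha/(\beta+\zeta)} .
\]
For the upper bound, each denominator is at least $\lambda\max(i,j_x)^{2\beta/d}$, and we sum over dyadic blocks. For the lower bound, we keep the indices $j_x<i\le Cj_x$ with $C$ large.

As $\sigma_L^2=V(1)$, the bound on $\sigma_L$ follows. Fix $x>1$ so large that $V(x)\le\sigma_L^2/2$ for all large $n$. Then
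\[
\sigma_L^4=L(v_L)^2\le V(x)\|v_L\|_{n,x}^2\le\tfrac12\sigma_L^2\{\sigma_L^2+(x-1)\tau_L^2\},
\]
and so $\tau_L^2\ge\sigma_L^2/(x-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $W$ be uniform on $\cX=[0,1]^d$. Let $(e_i)$ be the real trigonometric basis ordered by frequency, with $e_1=1$. Take $b_k=e_k$, $\ell_i=i^{-2\beta/d}$, $t\in(d/2,\alpha)$ and $\widehat\Sigma=\Sigma=1$, so that $\Omega=I$.

Let $X^*=W+\sqrt{2E}\,Z'$ modulo $1$, where $E$ is Gamma$(\zeta/2,1)$ and $Z'$ is standard normal in $\R^d$. Let $U$ be a uniform random sign. The variables $W,E,Z',U$ are independent. The increment $\sqrt{2E}Z'$ has characteristic function $(1+|\cdot|^2)^{-\zeta/2}$. So the operator $\mathcal Tu=\E[u(X^*)\mid W]$ satisfies $\mathcal Te_i=s_ie_i$, with $s_1=1$ and $s_i\asymp i^{-\zeta/d}$. Since $\zeta>d/2$, we have $\sum_is_i^2<\infty$. The conditional density of $X^*$ is therefore square integrable, and $\E[|u(X^*)|\mid W]\lesssim\|u\|$.

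$(i)$ Let $B$ be an independent Bernoulli$(1/2)$ variable. Put $X=X^*$ if $B=1$, and let $X$ be an independent uniform variable otherwise. With $Y=(U,B)$ and $\varphi(x)=\sqrt{1+x^2}-1$, define
\[
\rho_h=U+2Bh(X)+(1-B)\varphi(h(X)),\qquad\text{so that}\qquad m(h)=\mathcal Th+\frac12\int\varphi(h).
\]
A zero of $m$ must be a constant $c$ with $c+\varphi(c)/2=0$, so $h_0=0$ is the only zero. Since $|\varphi'(x)|\le\min(1,|x|)$, Assumptions \ref{a:res}--\ref{a:lin} hold with $\varkappa=1$, $D=\mathcal T$ and case (Q). Also $L(u)=\la De_1,Du\ra$. By Corollary \ref{cor}, the hypotheses of Theorem \ref{thm:rate} hold, so the lemmas apply.

Here \eqref{weights} gives $\lambda\|\widehat\Omega-I\|_{op}=O_\PP(\lambda\epsilon)=o_\PP(1)$. Thus $\frac12S'\widehat\Omega S-\frac12|\widetilde S|^2=\widetilde S'\nu+o_\PP(1)$ uniformly on $\Theta^*$. Lemmas \ref{lem:comp} and \ref{lem:cavity} give $\|\pi-\widetilde\pi\|_{TV}=o_\PP(1)$, and it suffices to study $\widetilde\pi$.

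Write $h=c+h^\perp$ with $c=L(h)$. Let $y$ be the first coordinate of $\widetilde S(h)$:
\[
y=S_{0,1}+\sqrt n\,H(c,h^\perp),\qquad H(c,h^\perp)=c+\frac12\int\varphi(c+h^\perp),\qquad \partial_cH\in[\tfrac12,\tfrac32].
\]
The other coordinates of $\widetilde S$ equal those of $S^\circ$ and depend only on $h^\perp$. Let $\cN^\perp$ be the law of $h^\perp$ under $\cN$. Change variables from $c$ to $y$. Under $\widetilde\pi$, the pair $(y,h^\perp)$ then has density proportional to $e^{-\lambda c^2/2}/\partial_cH$ with respect to $P_0=N(0,1)\otimes\cN^\perp$.

This function is at most $2$. Since $0\le\varphi(x)\le x^2/2$, we have $|c|\le2|y-S_{0,1}|/\sqrt n+\|h^\perp\|^2/2$. Also $S_{0,1}=O_\PP(1)$, and Lemma \ref{lem:loc} gives $\|h^\perp\|\lesssim\delta$ with $P_0$-probability $1-o_\PP(1)$. Hence $\lambda c^2\to0$ in probability under $P_0$, and the function is at least $1/2$ with $P_0$-probability $1-o_\PP(1)$. The normalized density is therefore at most $5$ w.p.a.1. So events of vanishing $P_0$-probability have vanishing $\widetilde\pi$-probability. In particular, $y$ is bounded in probability under $\widetilde\pi$.

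Under $P_0$, the coefficients $\la h,e_i\ra$ with $K<i\le2K$ are independent $N(0,\ell_i/\lambda)$ variables. So $\|h\|^2\gtrsim K^{-2\beta/d}/\log n$ with probability tending to one under $P_0$, and hence under $\widetilde\pi$. Functions in $\Theta$ are uniformly bounded, so $\int\varphi(h)\gtrsim\|h\|^2$ there. Since $\alpha<\zeta$, the sequence $\sqrt nK^{-2\beta/d}$ grows like a positive power of $n$. We conclude that
\[
\sqrt n\,c=y-S_{0,1}-\frac{\sqrt n}2\int\varphi(h)\longrightarrow-\infty
\]
in probability under $\widetilde\pi$.

$(ii)$ Take $X=X^*$, $Y=h_0(X)+U$ and $\rho_h=Y-h(X)$. Then $D=-\mathcal T$ for every $h_0$, and Theorem \ref{thm:kl} applies to every $h_0\in\mathcal H^p$. By \eqref{bz}, $\bias$ is a linear function of $h_0$. Consider the bounded bilinear forms $(g,h_0)\mapsto\sqrt n\la g,D\bias\ra$ on $L^2(W)\times\mathcal H^p$.

If $h_0=e_{K+1}$, then $Th_0=0$ and so $\bias=h_0$. The norm of the $n$th form is therefore at least
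\[
\sqrt n\,s_{K+1}(K+1)^{-p/d}\asymp K^{(\alpha+d-p)/d}\to\infty .
\]
By the uniform boundedness principle, the forms are unbounded at some fixed pair $(g,h_0)$. The functional $L=\la g,D\,\cdot\ra$ is regular, and $\sqrt n|L(\bias)|\to\infty$ along a subsequence. By Theorem \ref{thm:reg}$(ii)$, $\sqrt n|L(h_0-\bar h)|\to\infty$ in probability along that subsequence, while $C_n(L)$ has radius $O_\PP(n^{-1/2})$.
\end{proof}

\end{document}
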